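# Market Clearing and Technology Diffusion in a Vintage Capital Model: a Fifth Root Law for Small Adjustment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the vintage capital model of Barucci and Gozzi a firm buys old capital goods at given prices, and its stock can therefore be a single-peaked function of age. We ask what remains of this diffusion effect when every old good must be bought from another firm. For a population of such firms with different productivities, goods of finite life and nonnegative stocks, we prove that exactly one stationary price clears the market. Suppose further that the firms have a smooth positive density, that each is the unique nondegenerate best user of one age, and that adjustment costs are multiplied by a small number $\varepsilon$. Apart from a bounded stock of goods of age $O(\varepsilon^{1/2})$, each firm with an interior best age then holds a single-peaked stock. Its width is of order $\varepsilon^{1/5}$ and its rescaled shape tends to $(1-z^2)_+^2$. The price falls below the frictionless price by a term of order $\varepsilon^{2/5}$. The leading constants are explicit. An example shows that the required smallness of $\varepsilon$ depends on the density.

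**Key words:** Vintage Capital, Second-hand Markets, Adjustment Costs, Diffusion, State Constraints.

**Classifications:** (JEL) C61, C62, E22, O33; (AMS) 49J40, 49K20, 91B50.

## 1 Introduction

This paper closes the market for old capital goods in the model of [Barucci and Gozzi, 1996]. In that model a firm with constant returns to scale and quadratic adjustment costs invests in goods of every age $s$, at a given price $q(s)$. If new goods are profitable and the innovation cost is high, its long run stock $k_\infty(s)$ can first increase and then decrease with age. Barucci and Gozzi read this shape as the diffusion of a technology, obtained without spillovers or complementarities.

A stationary stock increases with age only if the firm is a net buyer of old goods. If these are used machines, some other firm has to sell them. The stock of the whole industry cannot increase with age, and identical firms would not trade at all. So we ask whether diffusion survives, firm by firm, when firms differ in productivity and $q$ clears the market.

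The equilibrium exists and is unique for every distribution of firms and every size $\varepsilon$ of the adjustment costs (Theorem 4.1). The user cost of a vintage equals its mean productivity over the firms that own some of it, regardless of how much each one owns.

Our main result is Theorem 6.1. Let firm $\theta$ be the unique nondegenerate best user of age $\theta$, let the firms have a smooth positive density, and let $\varepsilon$ be small. Leave aside ages of order $\varepsilon^{1/2}$, at which firms resell the new goods they have bought. Then a firm with interior $\theta$ owns exactly one interval of ages, its stock has exactly one peak, and

$$k_\infty(\theta,s)\approx \text{const}\cdot\Big(1-\frac{(s-\theta)^2}{d^2}\Big)_+^2,\qquad d=\text{const}\cdot\varepsilon^{1/5}.$$

The limit shape does not depend on the data, and the innovation cost need not be high. Small frictions produce a wide diffusion: dividing the adjustment costs by 32 only halves $d$.

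The single firm model has been extended to market power and technological breakthroughs, see [Feichtinger et al., 2006], and to general concave revenues, see [Faggian et al., 2021] and the survey [Fabbri et al., 2025]. In these works the prices of capital goods are given. Nonnegativity of the stock is usually checked afterwards, although [Faggian, 2008] studies the Hamilton–Jacobi equation with state constraints. Here the constraint binds at most ages and determines the result.

Equilibrium in markets for used goods has its own literature. Frictionless sorting of users over vintages appears in [Rust, 1985, Jovanovic, 1998]. Transaction costs, with agents who hold one unit, are treated in [Stolyarov, 2002, Gillingham et al., 2022]. Trade in used capital between firms is studied in [Eisfeldt and Rampini, 2007, Lanteri, 2018]. We know of no result on the shape of a firm's equilibrium age distribution under convex adjustment costs.

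Two lines of work are mathematically closer. In [Muhle-Karbe et al., 2020] finitely many agents trade an asset under quadratic trading and holding costs. Positions have no sign constraint, the equilibrium equations are linear, and the price correction is of order $\varepsilon^{1/2}$. In quadratically regularized optimal transport on the line the support has width $\varepsilon^{1/3}$, see [González-Sanz and Nutz, 2024], where an average over sections of the support also plays a central role. The local shape of the coupling is studied in [Garriz-Molina et al., 2024, González-Sanz and Nutz, 2026]. There the density itself is penalized, and it is a pointwise function of the prices. Here its derivative is penalized, and each firm solves an obstacle problem.

The curve $(1-z^2)_+^2$ is classical. It is the biweight kernel of statistics, see [Müller, 1984], and the source profile of the thin film equation, see [Smyth and Hill, 1988, Carrillo and Toscani, 2002]. What we prove is that the market selects it for each interior firm. One step uses the convexity of the squared distance between solutions of a second order monotone equation, an idea that goes back to [Barbu, 1972].

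Section 2 sets up the model, Section 3 solves the problem of a firm, and Section 4 constructs the equilibrium. Section 5 locates the owners of each vintage, and Section 6 proves the main theorem. Section 7 draws economic consequences, and Section 8 gives an example in which single-peakedness fails.

## 2 The Model

Capital goods have age $s\in[0,\bar s]$, with $\bar s<+\infty$. Firms have a type $\theta\in[0,\bar s]$, distributed according to a probability measure $\nu$. The stock of a firm obeys

$$\frac{\partial k}{\partial t}+\lambda\frac{\partial k}{\partial s}+\mu k=u,\qquad k(t,0)=u_0(t),\qquad k(0,\cdot)=k_0,\qquad k\ge0, \tag{1}$$

where $\lambda>0$, $\mu\ge0$ and $0\le k_0\in L^2(0,\bar s)$. The equation is solved along characteristics. Given a price $q\in L^2(0,\bar s)$, firm $\theta$ maximizes

$$\int_0^{+\infty}e^{-\rho t}\Big[-\beta_0u_0^2+\int_0^{\bar s}\big(\alpha(\theta,s)k-q(s)u-\varepsilon\beta(s)u^2\big)\,ds\Big]dt \tag{2}$$

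over controls $(u_0,u)$ that are square integrable against $e^{-\rho t}$. The constants $\rho,\beta_0,\varepsilon$ are positive.

This is the problem of [Barucci and Gozzi, 1996] with $k\ge0$ enforced. As in their Remark 4.6, the investment $u_0$ in new goods is chosen independently of $u$. Unlike them, we let goods stay productive until they are retired at age $\bar s$.

**Assumption 2.1** *The functions $\alpha$ and $\beta$ are smooth and strictly positive on $[0,\bar s]^2$ and $[0,\bar s]$.*

This assumption holds throughout. We show in Section 3 that, from time $\bar s/\lambda$ on, the optimal stock and investment are stationary functions $k_\infty(\theta,s)$ and $u^*(\theta,s)$. New goods come from outside the industry, while old goods only change hands.

**Definition 2.2** *A price $q\in L^2(0,\bar s)$ is an equilibrium price if*

$$\int u^*(\theta,s)\,\nu(d\theta)=0\qquad\text{for a.e. } s. \tag{3}$$

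In Sections 5–7 we also assume that each firm is the best user of one age, and we label the firm by that age.

**Assumption 2.3**

*(i) $\nu$ has a smooth strictly positive density $f$ on $[0,\bar s]$.*

*(ii) $\alpha(\theta,s)<\alpha(s,s)$ for $\theta\ne s$, and $\kappa(s):=-\frac12\alpha_{\theta\theta}(s,s)>0$ on $[0,\bar s]$.*

Exponential quality depreciation provides an example. Take $\alpha(\theta,s)=\exp\big(\phi(\theta)+\phi'(\theta)(s-\theta)\big)$ with $\phi'<0<\phi''$. Then the firms that get more out of a new good also lose productivity faster.

## 3 The problem of the firm

Set

$$E(s)=e^{-\frac{\rho+\mu}{\lambda}s},\qquad b(s)=2\lambda^2\beta(s)e^{-\frac{\rho+2\mu}{\lambda}s},\qquad X(s)=\int_0^s\frac{d\sigma}{b(\sigma)},\qquad L=X(\bar s).$$

We use $x=X(s)$ for ages and $y=X(\theta)$ for types, and we still write $\nu$ for the distribution of $y$. For functions of $(y,x)$ a prime denotes the derivative in $x$. Define

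$$a(y,x)=b(s)E(s)\alpha(\theta,s),\qquad \Pi(x)=\lambda E(s)q(s). \tag{4}$$

The goods born at time $v\ge0$ are described by $K(x)=e^{\mu s/\lambda}k(v+s/\lambda,s)$. Along this characteristic $u=\lambda e^{-\mu s/\lambda}K'/b$. Changing variables from $(t,s)$ to $(v,x)$, we see that these goods contribute $e^{-\rho v}j_y(K)\,dv$ to (2), where

$$j_y(K)=-\beta_0K(0)^2+\int_0^L\Big(a(y,x)K-\Pi K'-\frac\varepsilon2K'^2\Big)dx. \tag{5}$$

The next Proposition collects standard facts on this obstacle problem. Its proof is in Appendix A.

**Proposition 3.1** *The functional $j_y$ has a unique maximizer $K(y,\cdot)$ among the nonnegative functions of $H^1(0,L)$. The difference $D=K_1-K_2$ of the maximizers for $(y_1,\Pi_1)$ and $(y_2,\Pi_2)$ satisfies*

$$2\beta_0D(0)^2+\varepsilon\int_0^LD'^2\le\int_0^L\big[(a(y_1,\cdot)-a(y_2,\cdot))D-(\Pi_1-\Pi_2)D'\big]. \tag{6}$$

*In particular $K$ is continuous in $H^1$ as a function of $(y,\Pi)\in[0,L]\times L^2$. If $\Pi(x)=\int_x^Lr$ with $r$ bounded and positive, then $K(y,\cdot)\in W^{2,\infty}$ and*

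$$\begin{gathered}\varepsilon K''=(r-a)\mathbf 1_{\{K>0\}}\ \text{ a.e.},\qquad r\ge a\ \text{ a.e. on }\{K=0\},\\ K'(L)=0,\qquad 2\beta_0K(0)=\Pi(0)+\varepsilon K'(0).\end{gathered} \tag{7}$$

The goods present at time $0$ give a separate strictly concave and coercive problem, and they are gone by time $\bar s/\lambda$. So the firm has a unique optimal policy. For $t\ge\bar s/\lambda$ it is given by

$$k_\infty(\theta,s)=e^{-\mu s/\lambda}K(y,x),\qquad u^*(\theta,s)=\lambda e^{-\mu s/\lambda}K'(y,x)/b(s).$$

Condition (3) becomes $\int K'\,d\nu=0$.

## 4 The long run market equilibrium

**Theorem 4.1** *For every $\varepsilon>0$ and every probability measure $\nu$ there is exactly one equilibrium price $q$. It is Lipschitz continuous, $q(\bar s)=0$, and for a.e. $s$*

$$(\rho+\mu)q(s)-\lambda q'(s)=\frac{\int\alpha(\theta,s)\mathbf 1_{\{k_\infty(\theta,s)>0\}}\,\nu(d\theta)}{\nu\{\theta:k_\infty(\theta,s)>0\}}. \tag{8}$$

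*The stock of the industry is $\int k_\infty(\theta,s)\,\nu(d\theta)=Me^{-\mu s/\lambda}$, where $M=\lambda q(0)/(2\beta_0)$. If $\nu_j\to\nu$ weakly, the corresponding $q$ and $k_\infty$ converge uniformly.*

**Proof.** Let $\mathcal C$ be the set of Lipschitz functions $\Pi$ with $\Pi(L)=0$ and

$$\min_y a(y,x)\le-\Pi'(x)\le\max_y a(y,x)\quad\text{a.e.}$$

It is convex and compact in $C[0,L]$, so the uniform and $L^2$ topologies agree on it. Given $\Pi\in\mathcal C$, put $r=-\Pi'$ and $p(y,\cdot)=\Pi+\varepsilon K'(y,\cdot)$. By (7), $p(y,L)=0$, and $-p'$ equals $a$ on $\{K>0\}$ and $r$ on $\{K=0\}$. Hence $p(y,\cdot)\in\mathcal C$.

By Proposition 3.1, the map $\Pi\mapsto\int p\,d\nu$ is continuous from $\mathcal C$ to itself. Schauder's theorem gives a fixed point, and at a fixed point $\int K'd\nu=0$. So $M=\int K\,d\nu$ does not depend on $x$. Since $2\beta_0K(y,0)=p(y,0)$, we have $M=\Pi(0)/(2\beta_0)$. Moreover $K(y,0)$ and $M$ lie between positive constants independent of $\varepsilon$ and $\nu$. Integrating (7) in $y$ gives $\int(r-a)\mathbf 1_{\{K>0\}}d\nu=0$ for a.e. $x$. This is (8), because $r=bE\,[(\rho+\mu)q-\lambda q']$.

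Let $\Pi_2\in L^2$ be another equilibrium. Write (6) for $y_1=y_2=y$ and integrate in $y$. The right side vanishes, so the two prices give the same $K(y,\cdot)$ for every $y$ in the support of $\nu$. Since $M>0$, each $x\in[0,L]$ has such a $y$ with $K(y,x)>0$. Subtracting the two Euler equations of this firm gives $\int(\Pi-\Pi_2)\varphi'=0$ for all $\varphi\in H^1(0,L)$ supported near $x$. Thus $\Pi-\Pi_2$ is constant, and the choice $x=L$ shows that it is zero.

Finally, $(y,\Pi)\mapsto p$ is uniformly continuous on $[0,L]\times\mathcal C$. So every limit point of the fixed points for $\nu_j$ is the fixed point for $\nu$. The stocks converge by (6). ∎

The constraint $k\ge0$ cannot be dropped. Without it, formula (17) of [Barucci and Gozzi, 1996] gives $u^*=(\bar\alpha-q)/(2\varepsilon\beta)$, where $\bar\alpha(\theta,s)$ is the discounted return of keeping a good until age $\bar s$. The market then clears at $q=\int\bar\alpha\,d\nu$. If firms differ, trades are of order $1/\varepsilon$ and some stocks are negative for small $\varepsilon$.

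## 5 The owners of a vintage

From now until the end of Section 7, Assumption 2.3 holds and $\varepsilon$ is small. The letter $C$ denotes positive constants that depend on the data but not on $\varepsilon,x,y$. The density of $y$ is $n(y)=f(\theta)b(\theta)$. Put

$$c(y,x)=a(x,x)-a(y,x),\qquad g(x)=a(x,x)-r(x),\qquad \gamma(x)=b(s)^3E(s)\kappa(s).$$

So $c$ is the productivity gap between firm $y$ and the best user, and $g$ is the discount on the user cost. We have $0\le g\le C$, and

$$C^{-1}(x-y)^2\le c\le C(x-y)^2,\qquad |c'|\le C|x-y|,\qquad c=\gamma(x)(x-y)^2+O(|x-y|^3). \tag{9}$$

By (7),

$$\varepsilon K''=(c-g)\mathbf 1_{\{K>0\}}\le c-g. \tag{10}$$

Let $S(x)=\{y:K(y,x)>0\}$ be the set of owners. For a.e. $x$, the number $g(x)$ is the mean of $c$ over $S(x)$, and $c\ge g(x)$ for $\nu$-a.e. $y\notin S(x)$. Hence, for a.e. $x$ and every Borel set $B\supset S(x)$,

$$g(x)\le\frac1{\nu(B)}\int_Bc(y,x)\,\nu(dy),\qquad\text{with equality if }B=S(x). \tag{11}$$

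Every firm buys new goods, so the set of owners is large at very small ages. The following scales describe how it shrinks:

$$w=\varepsilon^{1/5},\qquad \ell(x)=\min\{x,w\},\qquad h(x)=\big(\varepsilon/\ell(x)^2\big)^{1/3}\qquad(x>0).$$

Note that $\ell\le w\le h$, that $\varepsilon=h^3\ell^2$, and that $h=\ell=w$ for $x\ge w$.

**Lemma 5.1** *For $0<x\le x'\le L$ we have $\int_x^{x'}g\le C\ell(x)h(x)^2+Cw^2(x'-x)$.*

**Proof.** Write $\ell=\ell(x)$, $h=h(x)$ and $J=[x,x+\ell]\cap[0,L]$. We first show that $\int_Jg\le C\ell h^2$. This is clear if $h>L$, since $g$ is bounded.

If $h\le L$, take a smooth $\chi:[0,L]\to[0,1]$ that equals $1$ on $J$, vanishes on $[0,x-\ell/2]$, and has $|\chi''|\le C/\ell^2$. Let it vanish beyond $x+2\ell$ if $x+2\ell<L$, and let it equal $1$ on $[x,L]$ otherwise. By (10) and $K'(L)=\chi'(L)=0$,

$$\int\chi g\,dx\le\int\chi c\,dx-\varepsilon\int\chi''K\,dx\qquad\text{for every }y.$$

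Average over $\{|y-x|\le h\}$, which has measure at least $h/C$. Since $K\ge0$ and $\int K\,d\nu=M$, we get $\int_Jg\le C\ell h^2+C\varepsilon/(\ell h)\le C\ell h^2$.

Now apply this bound at $x_0=x$ and $x_{i+1}=x_i+\ell(x_i)$. As long as $x_i<w$ the points double, and the terms $\ell h^2=\varepsilon^{2/3}\ell^{-1/3}$ decrease geometrically. At most $1+(x'-x)/w$ terms follow, each equal to $w^3\le\ell(x)h(x)^2$. ∎

**Lemma 5.2** *For all $y$ and all $x>0$ we have $K(y,x)\le C(1+1/h(x))$.*

**Proof.** Let $K(y,x)>0$, and let $x'$ be the next zero of $K(y,\cdot)$, or $L$ if there is none. In both cases $K'(y,x')=0$. By (9), (10) and Lemma 5.1,

$$\varepsilon K'(y,x)=\int_x^{x'}(g-c)\le C\ell(x)h(x)^2+Cw^2(x'-x)-C^{-1}(x'-x)^3. \tag{12}$$

The last two terms add up to at most $Cw^3$. So $K'\le C\varepsilon^{-1/3}\ell^{-1/3}$ on $(0,L]$. Integrating from $K(y,0)\le C$ proves the claim for $x\le w$.

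For $x\ge w$, (12) gives $K'\le C/w^2$, and also $K'\le0$ unless $x'-x\le Cw$. So $K$ rises by at most $C/w$ on each component of $\{x>w:K>0\}$. At the left end of a component it equals $0$ or $K(y,w)\le C/w$. ∎

**Proposition 5.3** *If $x>0$ and $K(y,x)>0$, then $|y-x|\le Ch(x)$. Moreover $g\le Ch^2$ a.e.*

**Proof.** By (9), $\nu\{y:c(y,x)\le Y\}$ is comparable to $\min\{\sqrt Y,1\}$, uniformly in $x$ and $Y>0$. So there is a constant $\tau>0$ with $\nu\{c\le Y/2\}\ge8\tau\,\nu\{c\le Y\}$. The mean of $c$ over $\{c\le Y\}$ is then at most $(1-4\tau)Y$. Let

$$\Lambda=\sup\{c(y,x)/h(x)^2:\ x>0,\ K(y,x)>0\},$$

which is finite because $h\ge w$. By (11), $g\le(1-4\tau)\Lambda h^2$ a.e. It suffices to prove $\Lambda\le C$.

Choose $(y,x_0)$ with $K(y,x_0)>0$ and $c(y,x_0)\ge(1-\tau)\Lambda h_0^2$, where $h_0=h(x_0)$ and $\ell_0=\ell(x_0)$. If $h_0\ge1$ we are done, so let $h_0<1$. For a small constant $\delta>0$, the window $|x-x_0|\le\delta\ell_0$ has $h\ge h_0/2$ and $g\le(1-3\tau)\Lambda h_0^2$. On this window (9) gives

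$$c(y,x)\ge(1-\tau)\Lambda h_0^2-C(\sqrt\Lambda+1)h_0^2\ge(1-2\tau)\Lambda h_0^2,$$

unless $\Lambda\le C$. So $K''\ge\tau\Lambda h_0^2/\varepsilon$ a.e. on the part of the window where $K>0$.

Move from $x_0$ to the left if $K'(y,x_0)\le0$, and to the right otherwise. In that direction $K$ grows, so it stays positive. In the second case $K'$ stays positive too, so we do not reach $L$. At the end of the window,

$$K\ge\frac{\tau\Lambda h_0^2}{2\varepsilon}(\delta\ell_0)^2=\frac{\tau\delta^2\Lambda}{2h_0}.$$

Lemma 5.2 bounds the same value by $C/h_0$. Hence $\Lambda\le C$. ∎

For $x\ge w$ we now know that $K=0$ when $|x-y|\ge Cw$, and that

$$g\le Cw^2,\qquad K\le C/w,\qquad |K'|\le C/w^2,\qquad |K''|\le C/w^3. \tag{13}$$

The bound on $K''$ comes from (10), and the bound on $K'$ by interpolation. Using $g\le C$ on $[0,\sqrt\varepsilon]$ and Lemma 5.1 afterwards, we also get

$$\int_0^xg\le C(\sqrt\varepsilon+w^2x). \tag{14}$$

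## 6 The diffusion of a technology

If each good were always in the hands of its best user, the price and the stock of the industry would be

$$q_0(s)=\frac1\lambda\int_s^{\bar s}e^{-\frac{\rho+\mu}\lambda(\sigma-s)}\alpha(\sigma,\sigma)\,d\sigma,\qquad m(s)=\frac{\lambda q_0(0)}{2\beta_0}e^{-\mu s/\lambda}.$$

By (14), $M=m(0)+O(w^2)$. Define

$$d(s)=\left(\frac{45\,\varepsilon\,\lambda^2\beta(s)\,m(s)}{2\,f(s)\,\kappa(s)}\right)^{1/5}. \tag{15}$$

**Theorem 6.1** *Let Assumptions 2.1 and 2.3 hold, and let $\Theta\subset(0,\bar s)$ be compact. There are $C_0,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$ and $\theta\in\Theta$, with error terms uniform in $\theta$ and $s$.*

*(i) For $s\le C_0\sqrt\varepsilon$ we have $k_\infty(\theta,s)=O(1)$. The ages $s>C_0\sqrt\varepsilon$ at which $k_\infty(\theta,s)>0$ form an interval $(s_-,s_+)$. There is $s_0\in(s_-,s_+)$ such that $\partial_sk_\infty>0$ on $(s_-,s_0)$ and $\partial_sk_\infty<0$ on $(s_0,s_+)$. The investment $u^*$ also changes sign exactly once on this interval, from positive to negative. Moreover*

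$$s_0=\theta+O(\varepsilon^{3/10}),\qquad s_\pm=\theta\pm d(\theta)+O(\varepsilon^{3/10}).$$

*(ii) For $s>C_0\sqrt\varepsilon$,*

$$k_\infty(\theta,s)=\frac{15\,m(\theta)}{16\,f(\theta)\,d(\theta)}\left[\Big(1-\frac{(s-\theta)^2}{d(\theta)^2}\Big)_+^2+O(\varepsilon^{1/5})\right].$$

*(iii) For all $s\in[0,\bar s]$,*

$$q(s)=q_0(s)-\frac1{3\lambda}\int_s^{\bar s}e^{-\frac{\rho+\mu}\lambda(\sigma-s)}\kappa(\sigma)\,d(\sigma)^2\,d\sigma+O(\varepsilon^{1/2}).$$

We compare $K$ with an explicit allocation that clears the market exactly. The unknown price then drops out of the main estimate.

Let $I_j=[j\sqrt w,\,L-j\sqrt w]$ and $z=x-y$. Define

$$R(x)=\Big(\frac{45\,\varepsilon M}{4n(x)\gamma(x)}\Big)^{1/5},\qquad \tilde g=\frac{\gamma R^2}3,$$

and, for $x\in I_1$,

$$\tilde K(y,x)=A(x)\big(R(x)^2-z^2\big)_+^2,\qquad A(x)=\frac{M}{R(x)^5\int_{-1}^1(1-\xi^2)^2\,n(x-R(x)\xi)\,d\xi}.$$

Then $\int\tilde K\,d\nu=M$. Since $\int_{-1}^1(1-\xi^2)^2d\xi=16/15$, we have $\varepsilon A=\gamma/12+O(w)$. The functions $\varepsilon A$ and $R/w$ are bounded together with their first two derivatives. Differentiating twice and using (9), we obtain

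$$\varepsilon\tilde K''=\varepsilon A\,(12z^2-4R^2)+O(w^3)=c-\tilde g+O(w^3)\qquad\text{on }\{\tilde K>0\}. \tag{16}$$

On $\{\tilde K=0\}$ we have $|z|\ge R$, and so $c\ge\tilde g$ by (9).

We now take $w$ as the unit of length. That is, we divide $x,y,R,L$ and the measure $\nu$ by $w$, we divide $c,g,\tilde g$ by $w^2$, and we multiply $K,\tilde K$ by $w$. We keep the same letters. This replaces $\varepsilon$ by $1$ in (10).

In these units $R,\gamma,n$ lie between positive constants and have derivatives $O(w)$. The ends of $I_j$ and $I_{j+1}$ are $w^{-1/2}$ apart. There is a constant $N>1+\sup R$ such that, on $I_1$, both $K$ and $\tilde K$ vanish for $|z|\ge N$. By (13) they are bounded there together with their first two derivatives.

Put $D=K-\tilde K$, $\eta=(c-g)\mathbf 1_{\{K=0\}}\ge0$ and $\tilde\eta=(c-\tilde g)\mathbf 1_{\{\tilde K=0\}}\ge0$. By (10) and (16),

$$D''=-(g-\tilde g)-\eta+\tilde\eta+O(w),\qquad \int D\,d\nu=0\qquad\text{on }I_1. \tag{17}$$

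Since $D(\tilde\eta-\eta)=K\tilde\eta+\tilde K\eta\ge0$, it follows that

$$DD''\ge-(g-\tilde g)D-Cw|D|. \tag{18}$$

**Lemma 6.2** *Let $F(x)=\int D'(y,x)^2\,\nu(dy)$. There is a constant $\delta>0$ such that $\int_{I_1}e^{-\delta|x-x_0|}F(x)\,dx\le Cw^2$ for every $x_0\in I_2$.*

**Proof.** Let $H=\int D^2d\nu$. Both $H$ and $H'$ are bounded. When we integrate (18) in $y$, the term containing $g$ vanishes. Since $D(\cdot,x)$ is supported in a set of bounded measure,

$$\tfrac12H''\ge F-Cw\sqrt H.$$

Let $\omega=e^{-\delta|x-x_0|}$ with $0<\delta\le1$. Then $\omega''\le\delta^2\omega$ as measures, and $\omega\le Ce^{-\delta/\sqrt w}$ within distance $2N$ of the ends of $I_1$. Multiply by $\omega$, integrate by parts twice, and use $Cw\sqrt H\le\delta^2H/2+Cw^2/\delta^2$. This gives

$$\int_{I_1}\omega F\le\delta^2\int_{I_1}\omega H+C_\delta w^2.$$

If $[x,x+2N]\subset I_1$ and $D(y,x)\ne0$, then $D(y,x+2N)=0$. Hence $H(x)\le2N\int_x^{x+2N}F$, and

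$$\int_{I_1}\omega H\le4N^2e^{2N}\int_{I_1}\omega F+C_\delta w^2.$$

Choose $\delta$ so that $4N^2e^{2N}\delta^2\le1/2$. ∎

The next step passes from this mean estimate to every single firm.

**Lemma 6.3** *For $x\in I_4$ and every $y$ we have $|D|\le Cw$ and $|D'|\le C\sqrt w$.*

**Proof.** Let $G$ be a primitive of $g-\tilde g$, and let $r_0>0$ be a constant with $4r_0\le\inf R$. Fix $x_0\in I_2$ and $J=[x_0-r_0,x_0+r_0]$. By Lemma 6.2, some $y_0\in J$ has $\|D'(y_0,\cdot)\|_{L^2(I_1)}\le Cw$, and therefore $|D(y_0,\cdot)|\le Cw$.

On $J$ we have $\tilde K(y_0,\cdot)\ge1/C$, so $K(y_0,\cdot)>0$ there. By (17), $G+D'(y_0,\cdot)$ has derivative $O(w)$ on $J$. Thus $G$ is within $Cw$ of a constant in $L^2(J)$. For two such intervals with centers $r_0$ apart, the constants differ by $O(w)$.

Now take any $y\in I_3$. A bounded number of these intervals covers $J_y=[y-N,y+N]$, so $\|G-G_y\|_{L^2(J_y)}\le Cw$ for some constant $G_y$. Integrating (18) over $J_y$, at whose ends $D$ vanishes, we get

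$$\int_{J_y}D'^2\le-\int_{J_y}(G-G_y)D'+Cw\int_{J_y}|D|\le Cw\,\|D'\|_{L^2(J_y)}.$$

So $\|D'\|_{L^2(J_y)}\le Cw$ and $|D|\le Cw$. Interpolation with $|D''|\le C$ gives $|D'|\le C\sqrt w$. For $y\notin I_3$, $D$ vanishes on $I_4$. ∎

Lemma 6.3 does not exclude small extra peaks. To exclude them we need a pointwise estimate of the price.

**Lemma 6.4** *Let $\xi=(x-y)/R(x)$. For $x\in I_5$,*

$$\{|\xi|\le1-C\sqrt w\}\subset S(x)\subset\{|\xi|\le1+C\sqrt w\},$$

*and $g=\tilde g+O(\sqrt w)$ a.e. on $I_5$.*

**Proof.** The first inclusion follows from Lemma 6.3 and $\tilde K\ge(1-|\xi|)_+^2/C$.

For the second, let $1\le Y\le N/\inf R$, and suppose that $S(x)\subset\{|\xi|\le Y\}$ for all $x$ in an interval $J\subset I_4$. We claim that, for a suitable constant $C_1$,

$$S(x_0)\subset\big\{|\xi|\le\max\{3Y/4,\ 1+C_1\sqrt w\}\big\}$$

at every $x_0\in J$ at distance at least $1$ from the ends of $J$.

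By (11) with $B=\{|\xi|\le Y\}$, we have $g\le\gamma R^2Y^2/3+O(w)$ a.e. on $J$. Suppose that $y\in S(x_0)$ violates the claim. At $(y,x_0)$ we then have $\xi^2-Y^2/3\ge\frac{11}{27}\xi^2\ge\frac{11}{27}$. So for any fixed $C_2$ and small $w$,

$$c-g\ge\tfrac13\inf(\gamma R^2)\qquad\text{a.e. on }|x-x_0|\le C_2\sqrt w.$$

Moving in the direction in which $K$ grows, as in Proposition 5.3, we find $K\ge\frac16\inf(\gamma R^2)\,C_2^2w$ at one end of this window. Fix $C_2$ so that this exceeds the bound on $|D|$ in Lemma 6.3. Then fix $C_1$ so large that $\tilde K(y,\cdot)=0$ on the whole window. This contradiction proves the claim.

Starting from $Y=N/\inf R$ and $J=I_4$, a bounded number of iterations gives the second inclusion. The estimate on $g$ follows from the two inclusions and the equality in (11). ∎

**Proof of Theorem 6.1.** For small $\varepsilon$, the types $\theta\in\Theta$ correspond to points $y\in I_6$. Fix such a $y$, let $|x-y|\le N$, and put $\zeta=(x-y)/R(y)$. Evaluate $\gamma$ and $R$ at $y$. Then (10) and Lemmas 6.3 and 6.4 give

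$$\begin{aligned}K'&=-\tfrac13\gamma R^3\,\zeta(1-\zeta^2)_++O(\sqrt w),\\ K''&=\big[\gamma R^2(\zeta^2-\tfrac13)+O(\sqrt w)\big]\mathbf 1_{\{K>0\}}.\end{aligned} \tag{19}$$

So $K$ is convex on each of the ranges $\zeta\le-2/3$ and $\zeta\ge2/3$. By Lemma 6.4 it is positive for $|\zeta|\le1-C\sqrt w$ and zero for $|\zeta|\ge1+C\sqrt w$. Its positivity set is therefore an interval $(x_-,x_+)$, with $x_\pm=y\pm R+O(\sqrt w)$.

The derivative $\partial_sk_\infty$ has the sign of $\Phi=K'-\psi K$, where $\psi=w\mu b/\lambda\ge0$. Both $\psi$ and $\psi'$ are $O(w)$. There are four ranges.

- If $x>x_-$ and $\zeta\le-2/3$, convexity gives $0<K\le(x-x_-)K'$. So $\Phi>0$.
- If $x<x_+$ and $\zeta\ge2/3$, convexity gives $K'<0$. So $\Phi<0$.
- If $1/3\le|\zeta|\le2/3$, then $\Phi$ has the sign of $-\zeta$, by (19).
- If $|\zeta|\le1/3$, then $\Phi'=K''+O(w)<0$ a.e., by (19).

Thus $\Phi$ has exactly one zero in $(x_-,x_+)$, and (19) places it at $\zeta=O(\sqrt w)$. The same argument with $\psi=0$ gives the sign of $u^*$.

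We now return to the original units. Suppose $K(y,x)>0$ with $x>0$ and $|x-y|\ge Nw$. By Proposition 5.3, with $N$ chosen larger than the constant there, this forces $x<w$. Since $\Theta$ is bounded away from $0$, the same Proposition gives $h(x)\ge1/C$, that is, $x\le C\sqrt\varepsilon$. On that range $K\le C$ by Lemma 5.2.

At a point $x=X(s)$ the definitions give

$$(bR)^5=\frac{45\,\varepsilon M\,b}{4fE\kappa}=d(s)^5\,\big(1+O(w^2)\big).$$

For $|x-y|\le Nw$ we also have $s-\theta=b(\theta)(x-y)+O(w^2)$. Since $w^{3/2}=\varepsilon^{3/10}$, this proves (i). Part (ii) follows from Lemma 6.3, because $AR^4=\frac{15M}{16nR}(1+O(w))$ and $nR=fbR$.

For (iii), note that $\lambda E(s)\big(q_0(s)-q(s)\big)=\int_x^Lg$. On $I_5$ we have $g=\tilde g+O(w^{5/2})$. By (13) and (14), the integrals of $g$ and $\tilde g$ over the rest of $[0,L]$ are $O(w^{5/2})$. Finally $w^{5/2}=\varepsilon^{1/2}$ and $\tilde g\,dx=\frac13E\kappa\,d^2\,(1+O(w^2))\,ds$. ∎

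## 7 Sensitivity and the cost of diffusion

Formula (15) gives the dependence of the width on the parameters. The function $d$ increases with $\varepsilon$ and $\lambda$, and decreases with $\rho$, $\mu$ and $\beta_0$. It is smaller where firms are dense and where productivity is sensitive to the match between firm and age. To leading order the peak lies at $\theta$, whatever these parameters are.

This differs from the model with given prices. There a higher innovation cost postpones the peak, and strong discounting or depreciation removes it, see [Barucci and Gozzi, 1996, Section 6]. Here the innovation cost acts only through the number of machines in circulation, and $d$ is proportional to $\beta_0^{-1/5}$.

The industry pays for diffusion in two ways. It bears adjustment costs, and it loses output because goods are not with their best users. In the limit the two losses have a fixed ratio.

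**Corollary 7.1** *Under Assumptions 2.1 and 2.3, uniformly for $s$ in compact subsets of $(0,\bar s)$,*

$$\int\big(\alpha(s,s)-\alpha(\theta,s)\big)k_\infty(\theta,s)\,\nu(d\theta)=\frac17\,m(s)\kappa(s)d(s)^2\,\big(1+O(\varepsilon^{1/10})\big),$$

$$\int\varepsilon\beta(s)\,u^*(\theta,s)^2\,\nu(d\theta)=\frac2{21}\,m(s)\kappa(s)d(s)^2\,\big(1+O(\varepsilon^{1/10})\big).$$

*In particular the ratio of lost output to adjustment costs tends to $3/2$.*

**Proof.** By Lemma 6.3 we may replace $K,K'$ by $\tilde K,\tilde K'$, with relative error $O(\sqrt w)$ in both integrals. Since $\int_{-1}^1\xi^2(1-\xi^2)^2d\xi=16/105$, the leading terms are $m\kappa d^2/7$ and $15\varepsilon\lambda^2\beta m^2/(7fd^3)$. By (15) the second equals $2m\kappa d^2/21$. ∎

**Remark 7.2** For $s<\bar s$ we have $q_0(s)>\max_\theta\bar\alpha(\theta,s)$. So, for fixed $s$ and small $\varepsilon$, the price exceeds what any firm would pay if it had to keep the good. Firms buy because they can resell, as in [Harrison and Kreps, 1978].

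**Remark 7.3** The equilibrium price need not decrease with age. All firms own very young goods, so (8) gives

$$\lambda q'(0)=(\rho+\mu)q(0)-\int\alpha(\theta,0)\,\nu(d\theta).$$

As $\lambda\to0$ we have $(\rho+\mu)q_0(0)\to\alpha(0,0)$, which exceeds the last integral. Hence $q'(0)>0$ if first $\lambda$ and then $\varepsilon$ are taken small.

## 8 A concentrated industry

The ordering of firms by their best age does not by itself produce single-peaked stocks. In particular, the threshold $\varepsilon_0$ in Theorem 6.1 cannot be chosen independently of $f$.

**Proposition 8.1** *Let $\bar s=1$, $\mu=0$ and $\alpha(\theta,s)=4-2s-(s-\theta)^2$. For every small enough $\varepsilon$ there is a smooth positive density $f$ with the following property. For an open set of types $\theta\in(0.9,0.95)$, the stock $k_\infty(\theta,\cdot)$ rises, falls and rises again on $[0.2,1]$.*

**Proof.** First let $\nu$ give mass $1/2$ to each of the types $\theta=0$ and $\theta=0.9$, which we index by $1$ and $2$. We name points by their age $s$, and primes still denote derivatives in $x$. We have $K_1+K_2=2M\le C$.

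For $s>0.45$ we have $a_2>a_1$. On this range $\{K_2=0\}$ is a null set, since there (8) gives $r=a_1$ while (7) requires $r\ge a_2$. So

$$\varepsilon K_1''=\tfrac12(a_2-a_1)\mathbf 1_{\{K_1>0\}},$$

and $K_1$ is nonincreasing because $K_1'(L)=0$. If $K_1$ were positive at $s=0.5$, it would be at least $1/(C\varepsilon)$ at $s=0.45$. For small $\varepsilon$ we conclude that $K_2=2M$ and $r=a_2$ on $[0.5,1]$.

In the same way $\varepsilon K_2''=\frac12(a_1-a_2)\mathbf 1_{\{K_2>0\}}$ for $s<0.45$. Being bounded, $K_2$ must vanish at some $s_1\in[0.2,0.4]$.

Fix $\varepsilon$ and take $\theta$ slightly above $0.9$. By Proposition 3.1 the stock $K$ of this firm is uniformly close to $K_2$. So it is smaller at $s_1$ than at $0.5$, and it is positive on $[0.5,1]$. There (7) gives

$$\varepsilon K'=(\theta-0.9)\int_s^1e^{-\rho\sigma/\lambda}\,(2\sigma-\theta-0.9)\,d\sigma.$$

The integral is positive for $0.95\le s<1$. It is negative for $s\le0.8$, because the weight is decreasing while $2\sigma-\theta-0.9$ is increasing with negative mean on $[s,1]$. Therefore

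$$k_\infty(\theta,s_1)<k_\infty(\theta,0.5),\qquad k_\infty(\theta,0.5)>k_\infty(\theta,0.8),\qquad k_\infty(\theta,0.95)<k_\infty(\theta,1).$$

By Theorem 4.1 these strict inequalities persist when $\nu$ is replaced by a weakly close measure with smooth positive density. By Proposition 3.1 they also hold for nearby types. ∎

## 9 Conclusions

When old capital goods must be bought from other firms, the stock of the industry does not increase with age. Diffusion survives at the level of the firm if firms are smoothly spread over their best ages and adjustment costs are small. Each interior firm then builds up a technology and passes it on, along a curve of fixed limit shape and of width proportional to $\varepsilon^{1/5}$.

The proofs use constant returns to scale, a finite life of the goods, and a discount rate and costs that are common to all firms. We have not described the shape of the stock of firms whose best age is $0$ or $\bar s$, nor the shape of the stocks at ages of order $\sqrt\varepsilon$. With decreasing returns the best user of each age would itself be determined in equilibrium, and the argument of Section 5 would have to be replaced.

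## A Appendix

**Proof of Proposition 3.1.** The form $2\beta_0K(0)^2+\varepsilon\int K'^2$ is the square of an equivalent norm on $H^1(0,L)$, and the nonnegative functions form a closed convex set. So the maximizer exists and is unique. Adding the variational inequalities of two maximizers gives (6).

If $\Pi=\int_x^Lr$, an integration by parts gives

$$j_y(K)=\Pi(0)K(0)-\beta_0K(0)^2+\int_0^L\Big((a-r)K-\frac\varepsilon2K'^2\Big)dx.$$

Let $\varphi\ge0$ be smooth with compact support in $(0,L)$, and let $t\downarrow0$. The competitor $K+t\varphi$ gives $\varepsilon K''\le r-a$ in the sense of distributions. The competitor $(K-t\varphi)_+$ gives

$$0\le t\int(a-r)_+\varphi+\frac\varepsilon2\int\big[(K'-t\varphi')^2-K'^2\big],$$

and hence $\varepsilon K''\ge-(a-r)_+$. So $K\in W^{2,\infty}$. On $\{K>0\}$ variations of both signs are allowed, and $\varepsilon K''=r-a$. On $\{K=0\}$ we have $K''=0$ a.e., and therefore $r\ge a$ a.e.

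Nonnegative variations concentrated at $L$ give $K'(L)\ge0$, with equality if $K(L)>0$. If $K(L)=0$, then $K'(L)\le0$ because $K\ge0$. Thus $K'(L)=0$ in both cases.

Finally let $p=\Pi+\varepsilon K'$. Then $p(L)=0$, and $-p'$ equals $a$ or $r$ at a.e. point, so $p(0)>0$. Variations concentrated at $0$ give $2\beta_0K(0)\ge p(0)$, with equality if $K(0)>0$. Hence $K(0)>0$ and equality holds. ∎
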